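# Steepest descent on a quadratic, run backwards, satisfies a McShane-type identity

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider steepest descent with exact line search for a positive definite quadratic in $\mathbb R^d$, $d\ge3$, with distinct eigenvalues. A point whose gradient has a non-zero component along every eigenvector has $d-1$ predecessors, and uncountably many infinite pasts. Let $\ell$ be the exponential growth rate of the objective along a past. We show that the sum of $1/(e^\ell-1)$ over all pasts equals the Kantorovich ratio of the gradient, minus one. The number of pasts with $\ell\le L$ is asymptotic to a constant times $L^\beta$, where $\beta$ is the counting exponent of the Markoff–Hurwitz equation in $d$ variables. For $d=3$ we deduce two results on the limiting two-point cycle of the forward iteration. The density of attractors found empirically by Pronzato, Wynn and Zhigljavsky is exact for an explicit starting distribution. Absolutely continuous starting distributions, dilated on a logarithmic scale, all lead to one limit law, which is a different one.

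**Key words** Backward orbits; invariant measure; Markoff–Hurwitz exponent; McShane identity; renormalisation; steepest descent.

**AMS math. subject class.** 90C25, 37C30, 37A40, 65F10.

## 1 Introduction: the backward problem

Let $f(x)=\frac12x^TAx$, where throughout

$$A=\mathrm{diag}(\lambda_1,\dots,\lambda_d),\qquad 0<\lambda_1<\dots<\lambda_d,\qquad d\ge3 .$$

A step of steepest descent sends $x$, with gradient $g=Ax$, to

$$x^+=x-\frac{g^Tg}{g^TAg}\,g .$$

Put $z_i=g_i^2/\|g\|^2$, $\mu_m=\sum_i\lambda_i^mz_i$, and

$$D(z)=\mu_2-\mu_1^2,\qquad Q(z)=\mu_1\mu_{-1}-1 .$$

The weights $z$ evolve by a map $T$, and they determine the progress made:

$$(Tz)_i=\frac{(\lambda_i-\mu_1)^2}{D(z)}\,z_i,\qquad \frac{f(x^+)}{f(x)}=\frac{Q(z)}{1+Q(z)} . \tag{1}$$

Call $x$ *regular* if no coordinate vanishes, that is, if $z$ lies in the open simplex $\Sigma$.

Akaike [1] showed that the forward orbit of any $z\in\Sigma$ converges to a two-point cycle carried by $\lambda_1$ and $\lambda_d$. Pronzato, Wynn and Zhigljavsky [11] gave a proof by moments and determined the interval of stable cycles. In [12] they treated a family of gradient methods in Hilbert space, using the fact that $D$ and $Q$ never decrease. Yu [13] identified the essential best rate of convergence, and the corresponding problem for restarted conjugate gradients is the subject of [4]. For $d=3$, simulations in [11, 12] suggest that the limiting cycle has approximately a certain logarithmic density $\varphi$, for any reasonably spread start. No derivation of $\varphi$ is given there.

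These works ask where an iterate goes. We ask *where it can have come from, and how fast*, a question we have not seen considered. A *predecessor* of $x$ is a point sent to $x$ in one step. A *past* of $x$ is a sequence $\omega=(x^{(-n)})_{n\ge0}$ with $x^{(0)}=x$, in which $x^{(-n-1)}$ is a predecessor of $x^{(-n)}$. Its *exponent* is

$$\ell(\omega)=\lim_{n\to\infty}\frac1n\log f(x^{(-n)}) .$$

Section 2 proves that, for regular $x$,

$$\sum_\omega\frac1{e^{\ell(\omega)}-1}=\frac{(g^TAg)(g^TA^{-1}g)}{(g^Tg)^2}-1 . \tag{2}$$

This resembles McShane's identity $\sum1/(e^\ell+1)=1/2$ for the lengths of the simple closed geodesics on a once-punctured hyperbolic torus [10]. As in Bowditch's proof of that identity [3], the mechanism is a conserved flow on a tree.

Section 3 counts the terms of (2). The answer involves Baragar's exponent $\beta(d)$ [2]. Gamburd, Magee and Ronan [5] proved that the equation $n_1^2+\dots+n_d^2=d\,n_1\cdots n_d$ has asymptotically $c(\log R)^{\beta(d)}$ integer solutions bounded by $R$. One has $\beta(3)=2$ and $2.430<\beta(4)<2.477$. Our strategy is borrowed from that subject: comparison with a linear semigroup goes back to Zagier [14], the renewal method to Lalley [9], and the grouping of moves into blocks follows [5].

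Sections 4 and 5 return to the forward problem for $d=3$. The conservation law behind (2) gives an explicit invariant measure, which produces $\varphi$ exactly. The counting gives a limit law that does not depend on the starting density.

Below, $c,C$ are positive constants whose values may change, and $a\asymp b$ means $ca\le b\le Ca$.

## 2 Summation theorem

**Theorem 1** *A regular point $x$ has exactly $d-1$ predecessors, all regular. Every past of $x$ has an exponent $\ell(\omega)\in(0,\infty]$, and (2) holds, pasts with $\ell=\infty$ contributing zero. If $\ell(\omega)<\infty$, the weights along $\omega$ converge to a two-point cycle carried by two of the eigenvalues, and the rate of convergence on that cycle is $e^{-\ell(\omega)}$.*

*Proof.* The proof has four parts: **(i)** a conservation law, **(ii)** pasts that stay away from the eigenvectors, **(iii)** pasts close to an eigenvector, and **(iv)** the summation. Constants depend only on $A$, except in (ii), where they may depend on the past.

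**(i).** Let $v$ be the gradient at a predecessor and $1/\sigma$ the step length, so that $g=(I-A/\sigma)v$. Since $g_i\ne0$, we have $v_i=\sigma g_i/(\sigma-\lambda_i)$. The line search is exact if and only if $v^Tg=0$, that is,

$$\sum_i\frac{z_i}{\sigma-\lambda_i}=0 . \tag{3}$$

This is a classical secular equation [6], with one simple root in each interval $(\lambda_j,\lambda_{j+1})$ and no others. So there are $d-1$ predecessors, with weights

$$y_i\propto z_i/(\sigma-\lambda_i)^2,\qquad\mu_1(y)=\sigma . \tag{4}$$

By (1), these are also all the solutions of $Ty=z$. The iterated preimages of $z$, its *ancestors*, form a tree whose infinite paths are the pasts.

Normalise $g$ and the predecessor gradients $v^1,\dots,v^{d-1}$ to unit length, and let $\Pi=I-gg^T$. Then $\Pi Av^j=\sigma_jv^j$, so the $v^j$ are an orthonormal eigenbasis of $\Pi A\Pi$ on $g^\perp$. Hence

$$\sum_j(A-\sigma_jI)v^j(v^j)^T=A\Pi-\Pi A\Pi=gg^T(A-\mu_1I) .$$

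For $\psi\in\mathbb R^d$ define

$$K_\psi(z)=\sum_i\psi_i(\lambda_i-\mu_1)z_i=\sum_{i<j}z_iz_j(\lambda_j-\lambda_i)(\psi_j-\psi_i) .$$

The diagonal of the matrix identity says that $K_\psi$ is *additive*:

$$K_\psi(z)=\sum_{Ty=z}K_\psi(y) . \tag{5}$$

The choices $\psi_i=\lambda_i$ and $\psi_i=-1/\lambda_i$ give $D$ and $Q$. For every strictly increasing $\psi$,

$$K_\psi\asymp D\asymp1-\max_iz_i .$$

Along a past, $D$ and $Q$ therefore decrease to limits $D_\omega\asymp Q_\omega$. By (1) the exponent exists, and

$$\ell(\omega)=\log(1+1/Q_\omega) . \tag{6}$$

Thus (2) is the statement $\sum_\omega Q_\omega=Q(z)$.

**(ii).** Suppose $D_\omega>0$, and write $D_n=D(z^{(-n)})$. We use the identity [11, proof of Theorem 1]

$$D(Ty)-D(y)=\frac1{D(y)^2}\sum_{i<j<k}y_iy_jy_k(\lambda_j-\lambda_i)^2(\lambda_k-\lambda_j)^2(\lambda_k-\lambda_i)^2 . \tag{7}$$

It shows that each limit point of $z^{(-n)}$ has exactly two non-zero weights, and $D=D_\omega$ there. There are finitely many such points. The map $T$ is continuous at each of them and exchanges its two weights. So the past converges to a single cycle, on an edge $\{i,j\}$ of the simplex. By (1) and (6), the rate on this cycle is $e^{-\ell(\omega)}$.

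For later use we show that the cycle is strictly repelling. Put $\eta_n=\sum_{k\ne i,j}z_k^{(-n)}$. By (7), $D_{n-1}-D_n\asymp\eta_n$. For $y$ on the edge,

$$(\lambda-\mu_1(y))(\lambda-\mu_1(Ty))=(\lambda-\lambda_i)(\lambda-\lambda_j)+D(y).$$

The multipliers in (1) are smooth near the cycle. Hence, for $k\ne i,j$,

$$\frac{z_k^{(-n+2)}}{z_k^{(-n)}}=J_k(D_n)+O(\eta_n),\qquad J_k(D)=\Big(1+\frac{(\lambda_k-\lambda_i)(\lambda_k-\lambda_j)}D\Big)^2 . \tag{8}$$

Since $0<z_k^{(-n)}\to0$, we have $J_k(D_\omega)\ge1$.

Suppose equality holds for some $k$. Then $J_k'(D_\omega)=-4/D_\omega<0$. The weights for which equality holds decay subexponentially and the others exponentially, so $\eta_{n+2}/\eta_n\to1$. As $D_n-D_\omega\ge c\sum_{l\ge1}\eta_{n+2l}$, this gives $\eta_n=o(D_n-D_\omega)$. The ratio (8) is then below 1 for all large $n$, which contradicts $z_k^{(-n)}\to0$. Therefore

$$J_k(D_\omega)>1\quad(k\ne i,j),\qquad D_{n-1}-D_n\le Ce^{-cn} . \tag{9}$$

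**(iii).** Let $\mathcal C_i=\{t\in\mathbb R^d:t_i=0,\ t_k>0\text{ for }k\ne i\}$ and $\mathcal C=\bigcup_i\mathcal C_i$. For $t\in\mathcal C$ let $m(t)$ be the smallest non-zero coordinate, and let $|t|=\sum_kt_k$. If $z_i$ is the unique largest weight, define $t(z)\in\mathcal C_i$ by $t_k=\log(z_i/z_k)$. Then

$$D(z)\asymp e^{-m(t(z))} . \tag{10}$$

For $j\ne i$, define the *move* $E_j:\mathcal C_i\to\mathcal C_j$ by

$$(E_jt)_j=0,\qquad(E_jt)_k=t_k+t_j\quad(k\ne j) .$$

The moves are the inverse branches of the fully subtractive algorithm, which for $d=3$ is Euclid's algorithm. A *word* for $t\in\mathcal C_i$ is a sequence $w=(j_1,\dots,j_n)$, $n\ge0$, with $j_1\ne i$ and consecutive letters distinct. Put $E_w=E_{j_n}\cdots E_{j_1}$.

Call $z$ *deep* if $D(z)<\delta_0$, where $\delta_0$ is a small constant. Ancestors of deep points are deep. We claim that the ancestors of a deep $z$ can be labelled $z^w$ by the words, in such a way that, coordinatewise,

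$$(1-\varepsilon(z))\,E_wt(z)\le t(z^w)\le(1+\varepsilon(z))\,E_wt(z),\qquad\varepsilon(z)=\frac C{m(t(z))}\le\frac12 . \tag{11}$$

The error here does not grow with the length of $w$.

Let $t=t(z)\in\mathcal C_i$. Fix $j\ne i$ and put $\eta=1-z_i-z_j$. On a small fixed interval around $\lambda_j$, equation (3) reads

$$z_j+(\sigma-\lambda_j)\Big(\frac{z_i}{\sigma-\lambda_i}+O(\eta)\Big)=0 .$$

The left side changes sign on this interval if $\delta_0$ is small. So there is exactly one root near each $\lambda_j$, $j\ne i$, and it satisfies

$$\frac{\sigma-\lambda_j}{\lambda_i-\sigma}=\frac{z_j}{z_i}(1+O(\eta)).$$

Give the corresponding predecessor $y$ the label $j$. By (4),

$$\frac{y_i}{y_j}=\frac{z_j}{z_i}(1+O(\eta)),\qquad\frac{y_k}{y_j}\asymp z_jz_k\quad(k\ne i,j) .$$

In particular $t(y)\in\mathcal C_j$ and $D(y)\asymp z_j$. Applying the last estimate to the other predecessors and using (5), we get $D(z)-D(y)\asymp\eta$. So for some constant $C_0$,

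$$|t(y)_i-t_j|\le C_0(D(z)-D(y)),\qquad|t(y)_k-t_k-t_j|\le C_0\quad(k\ne i,j) .$$

Let $t^\pm(z)$ be obtained by adding $\pm C_0(1+D(z))$ to each non-zero coordinate of $t(z)$. The two inequalities give

$$E_jt^-(z)\le t^-(y)\le t^+(y)\le E_jt^+(z) .$$

Moves are linear and preserve order, so induction gives $E_wt^-(z)\le t(z^w)\le E_wt^+(z)$. This proves (11).

**(iv).** We first show that every $z\in\Sigma$ has a past $\omega^*$ with

$$Q_{\omega^*}\ge c\,Q(z) . \tag{12}$$

If $z$ is deep, with $t=t(z)\in\mathcal C_i$, choose $j$ with $t_j=m(t)$ and follow the word $j,i,j,i,\dots$ Along it $m(E_wt)=m(t)$. So $m(t(z^w))\le m(t)+C$ by (11), and (12) follows from (10).

If $z$ is not deep, repeatedly choose the predecessor with the largest $D$. Either $D\ge\delta_0$ for ever, or we reach a deep point with $D\ge\delta_0/(d-1)$ and continue as above. Since $D$ is bounded, (12) holds in both cases.

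Now put $U(z)=Q(z)-\sum_\omega Q_\omega$. Finitely many distinct pasts eventually pass through distinct ancestors of the same generation, so $U\ge0$ by (5). Also $U$ is additive. Let $\theta=\sup_\Sigma U/Q\le1$. Expand $U(z)$ along the first $n$ steps of $\omega^*$, and use $U\le\theta Q$ on the side branches:

$$U(z)\le\big(Q(z^{(-n)})-Q_{\omega^*}\big)+\theta\big(Q(z)-Q(z^{(-n)})\big) .$$

Letting $n\to\infty$ gives $U(z)\le\theta(1-c)Q(z)$. Hence $\theta\le\theta(1-c)$, and $\theta=0$. ■

**Remark 1** Identity (5) explains why $D$ and $Q$ increase along forward orbits. The increase at each step is the total carried by the other $d-2$ points that lead to the same iterate. The same is true of $K_\psi$ for every increasing $\psi$.

## 3 Number of pasts

Let $N(z,L)$ be the number of pasts with $\ell(\omega)\le L$ of a regular point with weights $z$.

**Theorem 2** *For every $z\in\Sigma$ there is a constant $B(z)\in(0,\infty)$ such that*

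$$N(z,L)\sim B(z)\,L^{\beta(d)},\qquad L\to\infty ,$$

*where $\beta(d)$ is the Markoff–Hurwitz exponent. In particular the exponent does not depend on the eigenvalues.*

*Proof.* We first treat the linear model. Since $m(E_jt)=t_j\ge m(t)$, the quantity $m(E_wt)$ increases along any infinite word to a limit $\ell_0\le\infty$. Let $N_0(t,L)$ be the number of infinite words with $\ell_0\le L$. We show that there are a number $\beta>1$, a function $H>0$ on $\mathcal C$ and a linear functional $\Lambda$ such that, as $L,R\to\infty$,

$$L^{-\beta}N_0(t,L)\to H(t),\qquad R^{-\beta}\sum_wF(E_wt/R)\to H(t)\Lambda(F) \tag{13}$$

for all $t\in\mathcal C$ and all continuous $F$ with compact support in $\mathcal C$. The second limit is needed in Section 5. The first implies that $H$ is homogeneous of degree $-\beta$ and non-increasing in each coordinate.

Parts **(i)**–**(iii)** prove (13), part **(iv)** identifies $\beta$, and part **(v)** returns to steepest descent.

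**(i).** Fix $b\ge1$. For $i\ne j$ consider the cone

$$X^{ij}=\{t\in\mathcal C_i:\ t_j\le t_k\le(b+2)t_j,\ \ |t_k-t_l|\le b\,t_j\ \text{ for all }k,l\notin\{i,j\}\} .$$

A *block* from $X^{ij}$ consists of a *run* of $a\ge0$ alternating moves $j,i,j,\dots$, followed by one move $k\notin\{i,j\}$. With $s_l=t_l+at_j$, the non-zero coordinates after the block are

$$s_k,\qquad s_k+t_j,\qquad s_k+s_l\quad(l\notin\{i,j,k\}) .$$

We have $t_j\le s_l\le s_k+bt_j$ and $|s_l-s_{l'}|\le bt_j\le bs_k$. So the image lies in $X^{ki}$ if $a$ is even, and in $X^{kj}$ if $a$ is odd.

Let $X$ be the disjoint union of the compact slices $\{|t|=1\}$ of these cones. For a sequence of blocks $\gamma$ and $\theta\in X$, write $\gamma\theta=E_\gamma\theta/|E_\gamma\theta|$. For a single block,

$$|E_\gamma\theta|\asymp a+1,\qquad|E_\gamma\theta|\ge1+c . \tag{14}$$

Take $\theta,\tilde\theta$ in the same slice. The ratios $\tilde\theta_k/\theta_k$ lie in an interval of length $O(\|\theta-\tilde\theta\|)$, which contains 1 and is bounded away from 0. Each move replaces the ratios by convex combinations of them. The last move of a block gives weight at least $1/(b+2)$ to one and the same ratio in all these combinations. So each block shrinks the interval by the factor $\vartheta=1-1/(b+2)$ or more. For a sequence $\gamma$ of $n$ blocks it follows that

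$$\|\gamma\theta-\gamma\tilde\theta\|\le C\vartheta^n\|\theta-\tilde\theta\|,\qquad\Big|\log\frac{|E_\gamma\theta|}{|E_\gamma\tilde\theta|}\Big|\le C\|\theta-\tilde\theta\| . \tag{15}$$

**(ii).** On Lipschitz functions on $X$ define

$$\mathcal L_s\phi(\theta)=\sum_{\text{single blocks }\gamma}|E_\gamma\theta|^{-s}\phi(\gamma\theta) .$$

By (14) and (15), this is a holomorphic family of bounded operators for $\mathrm{Re}\,s>1$, and

$$\mathrm{Lip}(\mathcal L_s^n\phi)\le C_s\|\mathcal L^n_{\mathrm{Re}\,s}1\|_\infty\big(\vartheta^n\mathrm{Lip}\,\phi+\|\phi\|_\infty\big) . \tag{16}$$

For real $s$, the supremum of $\mathcal L_s^n1$ is submultiplicative in $n$ and its infimum is supermultiplicative. The two are comparable, by (15) and the symmetry between the slices. Hence $\mathcal L_s^n1\asymp\varrho(s)^n$ for a log-convex function $\varrho$. By (14), $\varrho$ decreases strictly from $\infty$ to $0$ on $(1,\infty)$. Define $\beta$ by $\varrho(\beta)=1$.

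On the line $\mathrm{Re}\,s=\beta$, the operator $\mathcal L_s$ is power-bounded in the supremum norm and satisfies (16). The theorem of Ionescu Tulcea and Marinescu [7] therefore applies. It says that the spectrum consists of finitely many semisimple eigenvalues of modulus one and finite multiplicity, together with a part contained in a smaller disc. In particular the Cesàro means of $\mathcal L_\beta^n1$ converge to a Lipschitz function $h>0$ with $\mathcal L_\beta h=h$.

Suppose that $\mathcal L_{\beta+\mathrm i\tau}\phi=\phi\ne0$ with $\tau$ real. Then $\xi=\phi/h$ is, at each $\theta$, an average with positive weights of the values $|E_\gamma\theta|^{-\mathrm i\tau}\xi(\gamma\theta)$. So the closed set $Y$ where $|\xi|$ is maximal is invariant under all blocks, and

$$\xi(\gamma\theta)=|E_\gamma\theta|^{\mathrm i\tau}\xi(\theta)\qquad(\theta\in Y).$$

Sequences of blocks lead from any slice to any other. By (15), $Y$ thus contains the fixed point $\theta_\gamma$ of every non-empty sequence $\gamma$ that returns to its own slice, and $|E_\gamma\theta_\gamma|^{\mathrm i\tau}=1$.

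We use two such sequences, both in the letters $1,2,3$, and follow the two non-zero coordinates $u\le v$ among the first three.

- Three blocks with $a=0$ each act by $(u,v)\mapsto(v,u+v)$. They give $|E_\gamma\theta_\gamma|=2+\sqrt5$.
- Two blocks with $a=1$ each act by $(u,v)\mapsto(u+v,2u+v)$. They give $|E_\gamma\theta_\gamma|=3+2\sqrt2$.

These two numbers have no positive integer powers in common, so $\tau=0$. The argument also shows that no non-zero fixed function of $\mathcal L_\beta$ vanishes at $\theta_\gamma$. Hence 1 is a simple eigenvalue of $\mathcal L_\beta$. Its projection is a limit of Cesàro means, and so has the form $\phi\mapsto\nu(\phi)h$ for a probability measure $\nu$.

The perturbed eigenvalue has derivative $\nu(\mathcal L'_\beta h)$ at $s=\beta$, which is negative by (14). Consequently, for some $c_0>0$, the function

$$\sum_\gamma|E_\gamma\theta|^{-s}\phi(\gamma\theta)-\frac{c_0\,h(\theta)\nu(\phi)}{s-\beta}$$

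extends continuously from $\mathrm{Re}\,s>\beta$ to $\mathrm{Re}\,s\ge\beta$. Here the sum runs over all finite sequences of blocks, and equals $(I-\mathcal L_s)^{-1}\phi(\theta)$.

**(iii).** For $\phi\ge0$ this is the hypothesis of the Wiener–Ikehara theorem [8]. Its conclusion is

$$R^{-\beta}\sum_{|E_\gamma\theta|\le R}\phi(\gamma\theta)\to c_0h(\theta)\nu(\phi)/\beta .$$

By approximation,

$$R^{-\beta}\sum_\gamma G(E_\gamma\theta/R)\to c_0h(\theta)\int_X\int_0^\infty G(r\theta')\,r^{\beta-1}dr\,d\nu(\theta') \tag{17}$$

for every bounded $G$ on the cones that has bounded support and is continuous almost everywhere for the limit measure.

Given $t\in\mathcal C_i$, take $b$ so large that $E_jt\in X^{ji}$ for all $j\ne i$. Every non-empty word splits uniquely into a first letter, a sequence of blocks and a final run. An infinite word with infinitely many blocks has $\ell_0=\infty$, by (14) and because $m(\cdot)\asymp|\cdot|$ on the cones. Any other infinite word ends in an infinite run, along which $m$ is constant.

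The first limit in (13) therefore follows from (17) with $G=1_{\{m\le1\}}$, summed over the first letter. For the second, let $G(t')$ be the sum of $F$ over the images of $t'$ under all finite runs. A move in a run preserves $m$ and adds $(d-2)m$ to the norm. So this sum has boundedly many non-zero terms, and $G$ is continuous with compact support.

Any two vectors $t$ can be treated with the same $b$. The product form of (17) then shows that $\beta$ and $\Lambda$ do not depend on $t$.

**(iv).** Let $t^0=(0,1,\dots,1)$. The number of words with $|E_wt^0|\le R$ is $\asymp R^\beta$. Indeed, (17) gives this for the words with an empty final run. Such a word, with image $t'$, can be extended by only $O(R/|t'|)$ runs within the bound $R$, and $\beta>1$.

Keep the non-zero coordinates in $d-1$ slots. At the move $E_j$ from $\mathcal C_i$, let coordinate $i$ take the slot of coordinate $j$. A move then adds the entry in one slot to all the others, and $|E_wt^0|$ is the sum of the entries of the corresponding matrix product. Transposition preserves this sum. The transposed move replaces one entry by the sum of all entries.

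Now [5, Theorem 13], applied to $y=(1,\dots,1,d-1)$, counts the sequences of transposed moves that take $(1,\dots,1)$ to a vector of sum at most $R$. It states that their number is asymptotic to a positive constant times $R^{\beta(d)}$. (One choice of the first move is excluded there, which by symmetry only changes the constant.) Hence $\beta=\beta(d)$.

**(v).** Let $y$ be deep, $t=t(y)$ and $\varepsilon=\varepsilon(y)$. By (6), (10) and (11),

$$N_0\Big(t,\frac{L-C}{1+\varepsilon}\Big)\le N(y,L)\le N_0\Big(t,\frac{L+C}{1-\varepsilon}\Big) . \tag{18}$$

By monotonicity and symmetry, $N_0(t,L)\le N_0(t^0,L/m(t))$. So

$$N(y,L)\le C\,(L/m(t))^\beta\qquad(L\ge1) . \tag{19}$$

Now fix $z\in\Sigma$ and $\delta<\min\{\delta_0,D(z)\}$. By (5), the subtree of ancestors with $D\ge\delta$ has at most $D(z)/\delta$ maximal paths, finite or infinite. Let $Y_\delta$ be the set of ancestors $y$ with $D(y)<\delta\le D(Ty)$. It is not empty, and all but finitely many pasts pass through it, each exactly once.

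If $y\in Y_\delta$ branches off an infinite path of the subtree at generation $n$, then $D(y)\le Ce^{-cn}$ by (5) and (9). Thus $m(t(y))\ge cn-C$. Since $\beta>1$,

$$\sum_{y\in Y_\delta}m(t(y))^{-\beta}<\infty .$$

By (19) we may pass to the limit term by term. By (13) and (18), both the upper and the lower limit of $L^{-\beta}N(z,L)$ are

$$\big(1+O(1/|\log\delta|)\big)\sum_{y\in Y_\delta}H(t(y)) .$$

They are therefore positive and finite, and letting $\delta\to0$ shows that they are equal. ■

## 4 Density of attractors

From now on $d=3$. The forward orbit of $z\in\Sigma$ converges to a cycle $\{(P,0,1-P),(1-P,0,P)\}$ with $P=P(z)\in(0,\frac12]$ [1, 11]. Put

$$\kappa=\frac{(\lambda_3-\lambda_1)^2}{(\lambda_2-\lambda_1)(\lambda_3-\lambda_2)}\ge4,\qquad J(p)=\Big(1-\frac1{\kappa p(1-p)}\Big)^2 .$$

For $z_1$ in a compact subset of $(0,1)$ and $z_2$ small we have, as in (8),

$$(Tz)_1=1-z_1+O(z_2),\quad(T^2z)_1=z_1+O(z_2),\quad(T^2z)_2=z_2\big(J(z_1)+O(z_2)\big) . \tag{20}$$

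Define $p_c<\frac12$ by $\kappa p_c(1-p_c)=\frac12$. Then $J<1$ exactly on $(p_c,1-p_c)$, the stability interval of [11]. With $p$ and $1-p$ identified, the density proposed in [11, Section 3] is

$$\varphi(p)\propto|\log J(p)|,\qquad p_c<p<\tfrac12 .$$

Finally, let

$$K(z)=z_1z_2+z_2z_3+\kappa z_1z_3,\qquad W=\{z\in\Sigma:K(z)\le\tfrac12<K(Tz)\} .$$

**Theorem 3** *Let $d=3$. The measure*

$$\Big(\frac1{z_1}+\frac\kappa{z_2}+\frac1{z_3}\Big)dz_1\,dz_2 \tag{21}$$

*on $\Sigma$ is invariant under $T$, and gives $W$ finite positive mass. If $z$ is drawn from its normalised restriction to $W$, then $P(z)$ has exactly the density $\varphi$.*

*Proof.* We prove **(i)** invariance and **(ii)** a formula for the time spent in a given set. We then **(iii)** apply this formula near the attractor and **(iv)** exclude atoms.

**(i).** Let $\mathrm{vol}$ be Lebesgue measure in the coordinates $\log(z_1/z_3)$, $\log(z_2/z_3)$, so that $d\,\mathrm{vol}=dz_1dz_2/(z_1z_2z_3)$. Modulo constant vectors, $T$ acts on $\zeta_i=\log z_i$ by

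$$\zeta_i\mapsto\zeta_i+2\log|\lambda_i-\mu_1| .$$

Its derivative is $I+uv^T$, where $u_i=-2/(\lambda_i-\mu_1)$ and $v_i=\partial\mu_1/\partial\zeta_i=z_i(\lambda_i-\mu_1)$. This matrix fixes the constant vectors and has determinant $1+v^Tu=-1$. So each inverse branch of $T$ preserves $\mathrm{vol}$. The set $\{\mu_1=\lambda_2\}$ is null, so almost every orbit stays in $\Sigma$. For $\Phi,G\ge0$ we obtain

$$\int\Phi(Ty)G(y)\,d\,\mathrm{vol}(y)=\int\Phi(z)\sum_{Ty=z}G(y)\,d\,\mathrm{vol}(z) . \tag{22}$$

The measure (21) is $K\,d\,\mathrm{vol}$. Moreover $K=K_\psi$ for

$$\psi=\Big(\frac{-1}{\lambda_2-\lambda_1},\ 0,\ \frac1{\lambda_3-\lambda_2}\Big).$$

Invariance follows from (5) and (22).

**(ii).** Along every past, $K$ decreases to a limit below $\frac12$. If $D_\omega=0$ the limit is zero. On the edges $\{1,2\}$ and $\{2,3\}$ we have $K\le\frac14$. On the edge $\{1,3\}$, (9) says that $(1-1/K)^2>1$, that is, $K<\frac12$.

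Let $K(z)>\frac12$. By König's lemma, $z$ has only finitely many ancestors with $K>\frac12$. By (5), the sum of $K$ over its ancestors in $W$ is therefore $K(z)$. If $K(z)\le\frac12$, no proper ancestor of $z$ lies in $W$. Iterating (22) gives

$$\int_W\sum_{n\ge1}\Phi(T^nz)\,K\,d\,\mathrm{vol}=\int_{\{K>1/2\}}\Phi\,K\,d\,\mathrm{vol} . \tag{23}$$

**(iii).** Let $I=\{p\in(p_c,\frac12):J(p)\ne0\}$, and let $\chi\ge0$ be continuous with compact support in $I$. Apply (23) to

$$\Phi_M(z)=M^{-1}\chi(z_1)\,1\{e^{-2M}<z_2<e^{-M}\} .$$

As $M\to\infty$, the right side tends to $\kappa\int\chi(p)\,dp$.

Consider an orbit that stays in $\Sigma$ and has $P\in I$. Along the alternate iterates for which $z_1\to P$, the successive decrements of $\log z_2$ tend to $|\log J(P)|$. So

$$\sum_n\Phi_M(T^nz)\to\frac{\chi(P)}{|\log J(P)|} .$$

If $P\notin I$ the limit is zero. Fatou's lemma, applied to all $\chi$, shows that $W\cap\{P\in I'\}$ has finite measure (21) for every compact $I'\subset I$.

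Take $I'$ to be a neighbourhood of the support of $\chi$, and let $M$ be large. Start from an iterate with $\Phi_M>0$. By (20), the later even iterates keep $z_1\in I'$ while $z_2$ shrinks by at least a fixed factor, and the odd ones have $z_1>\frac12$. Thus

$$\sum_n\Phi_M(T^nz)\le C\,1\{P(z)\in I'\}.$$

Dominated convergence now gives

$$\int_W\frac{\chi(P)}{|\log J(P)|}\,K\,d\,\mathrm{vol}=\kappa\int\chi(p)\,dp .$$

On $I$, the image under $P$ of the measure (21) restricted to $W$ is therefore $\kappa|\log J(p)|\,dp$. This has finite positive mass.

**(iv).** As $K$ never decreases along forward orbits, $P>p_c$ on $W$. It remains to show that $\{P=p_0\}$ is null when $p_0=\frac12$ or $J(p_0)=0$. In both cases $J(p_0)<1$.

Since $T$ is rational, (20) also holds for complex $(z_1,z_2)$ near $(p_0,0)$. So $(T^{2n}z)_1$ converges there, uniformly, to an analytic function. This function equals $z_1$ when $z_2=0$, so its real level set at $p_0$ is null. Every orbit with $P=p_0$ meets that level set, and preimages of null sets are null by (22). ■

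**Remark 2** The Jacobian computation in (i) does not use $d=3$. In every dimension, and for every increasing $\psi$, the density $K_\psi(z)/(z_1\cdots z_d)$ is invariant under $T$.

## 5 Widely spread starting points

The simulations of [11] also suggest that for $d=3$ the law of $P$ hardly depends on the starting density. This becomes exact when the start is spread over many orders of magnitude.

**Theorem 4** *Let $d=3$. There is a probability measure $\pi_*$, depending only on $A$, with the following property. Let $\xi$ be any random vector in $\mathbb R^2$ that has a density, and define $z$ by*

$$\big(\log(z_1/z_3),\ \log(z_2/z_3)\big)=R\,\xi .$$

*Then the law $\pi_R$ of $P(z)$ converges to $\pi_*$ in total variation as $R\to\infty$. Moreover, for small $\delta$,*

$$\pi_*\big((p_c,p_c+\delta)\big)\ge\frac{c\,\delta}{\log(1/\delta)} . \tag{24}$$

*Since $\varphi$ gives this interval mass $O(\delta^2)$, the law $\pi_*$ does not have density $\varphi$.*

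*Proof.* Up to null sets, $z\mapsto t(z)$ identifies $(\Sigma,\mathrm{vol})$ with the three quadrants $\mathcal C$ and their area measure. The vector $t(z)$ has density $R^{-2}F(t/R)$ for a fixed probability density $F$. By approximation in $L^1$, we may assume that $F$ is continuous with compact support in $\mathcal C$. We **(i)** identify the functional $\Lambda$ of (13), **(ii)** prove convergence, and **(iii)** prove (24).

**(i).** Let $t_j,t_k$ be the non-zero coordinates of $t$. Then $|E_wt|=n_1t_j+n_2t_k$ for positive integers $n_1,n_2$ depending only on $w$. Euclid's algorithm recovers $w$ from $(n_1,n_2)$. Counting these pairs gives

$$R^{-2}\sum_wF(E_wt/R)\le\frac C{t_jt_k} . \tag{25}$$

Let $\Omega=\{t\in\mathcal C:\max_kt_k<1<|t|\}$. The right side of (25) is integrable on $\Omega$.

A move preserves area and produces a vector whose largest coordinate is $|t|$. Almost every vector is the image of exactly one vector under exactly one move. Undoing the moves is Euclid's algorithm, which tends to zero when the ratio of the coordinates is irrational. Hence the images of $\Omega$ under the non-empty words tile $\{\max_kt_k>1\}$, up to a null set.

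For large $R$, the left side of (25) therefore has integral $\int F$ over $\Omega$. We apply (13), with $\beta(3)=2$, and dominated convergence, to get $\Lambda(F)\int_\Omega H=\int F$. This does not require $\int F=1$. So for every continuous $F\ge0$ of compact support,

$$R^{-2}\sum_wF(E_wt/R)\to H_1(t)\int F,\qquad H_1=H\Big/\int_\Omega H . \tag{26}$$

**(ii).** Let $V$ be a set of deep points that no orbit visits twice. By (22), the point at which the random orbit visits $V$ has the sub-probability density

$$G_R(z)=R^{-2}\sum_wF(t(z^w)/R),\qquad z\in V,$$

with respect to $\mathrm{vol}$. For $0<\varepsilon<1$ put

$$F_\varepsilon(t)=\min\{F(t'):(1-\varepsilon)t\le t'\le(1+\varepsilon)t\},\qquad a_\varepsilon=\int F_\varepsilon .$$

The function $F_\varepsilon$ is continuous with compact support, and $a_\varepsilon\to1$ as $\varepsilon\to0$. By (11) and (26),

$$\liminf_{R\to\infty}G_R(z)\ge a_\varepsilon H_1(t(z))\qquad\text{if }\varepsilon(z)\le\varepsilon . \tag{27}$$

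Let

$$\Omega_\varepsilon=\{t\in\Omega:m(t)>\varepsilon,\ (1-\varepsilon)|t|>1\},\qquad V_\varepsilon=\{z:t(z)\in r\Omega_\varepsilon\}.$$

Here $r$ is chosen so large that all points of $V_\varepsilon$ are deep, with $\varepsilon(z)\le\varepsilon$. By (11), each proper ancestor of such a point has a coordinate $t_k>r$. So no orbit visits $V_\varepsilon$ twice.

Let $\pi^\varepsilon$ be the image under $P$ of the measure $H_1(t(z))\,d\,\mathrm{vol}$ on $V_\varepsilon$. It does not depend on $F$. As $H_1$ is homogeneous of degree $-2$, its mass is $\|\pi^\varepsilon\|=\int_{\Omega_\varepsilon}H_1$, which tends to 1 as $\varepsilon\to0$.

The function $P$ is constant along orbits. So $\pi_R$ dominates the image under $P$ of $\min\{G_R,a_\varepsilon H_1\}\,d\,\mathrm{vol}$ on $V_\varepsilon$. By (27), that image tends to $a_\varepsilon\pi^\varepsilon$ in total variation. Since $\pi_R$ has mass 1,

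$$\limsup_{R\to\infty}\|\pi_R-\pi^\varepsilon\|\le2\big(1-a_\varepsilon\|\pi^\varepsilon\|\big) .$$

The right side tends to zero with $\varepsilon$. Hence $\pi_R$ is Cauchy, and its limit $\pi_*=\lim_{\varepsilon\to0}\pi^\varepsilon$ does not depend on $F$.

**(iii).** Put

$$q(y)=\frac{(\lambda_2-\lambda_1)^2y_1}{(\lambda_2-\lambda_1)^2y_1+(\lambda_3-\lambda_2)^2y_3}$$

and

$$V=\{y:\ \delta^4<1-y_2<\delta^3,\ \ p_c+2\delta<q(y)<p_c+3\delta\} .$$

For $y\in V$, (1) gives $(Ty)_1=q(y)+O(\delta^3)$ and $(Ty)_2=O(\delta^3)$. In particular $D(y)=O(\delta^3)$ while $D(Ty)\ge c$, so no orbit visits $V$ twice.

On $[p_c+\delta,p_c+4\delta]$ we have $J\le1-c\delta$. Apply (20) inductively, starting from $Ty$. Every two steps multiply $z_2$ by at most $1-c\delta/2$, and the total displacement of $z_1$ is $O(\delta^2)$. Thus $P(y)\in(p_c,p_c+4\delta)$ on $V$.

Finally, $\mathrm{vol}(V)\asymp\delta\log(1/\delta)$, and $|t(y)|\le C\log(1/\delta)$ on $V$. Monotonicity and homogeneity give $H_1(t)\ge c|t|^{-2}$. By (27) and Fatou's lemma,

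$$\pi_*\big((p_c,p_c+4\delta)\big)\ge\liminf_{R\to\infty}\int_VG_R\,d\,\mathrm{vol}\ge\frac{c\,\delta}{\log(1/\delta)} ,$$

which is (24). ■

**Remark 3** Theorem 4 does not contradict the simulations in [11], which claim only an approximation. Its proof depends on the equality of $\beta(3)$ with the dimension of $\Sigma$. Already $\beta(4)<3$, and we make no claim about the law of the attractor for $d>3$.

## References

[1] H. Akaike. On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. *Ann. Inst. Statist. Math.*, 11:1–16, 1959.

[2] A. Baragar. The exponent for the Markoff–Hurwitz equations. *Pacific J. Math.*, 182:1–21, 1998.

[3] B.H. Bowditch. A proof of McShane's identity via Markoff triples. *Bull. London Math. Soc.*, 28:73–78, 1996.

[4] M.J. Colbrook, G. Stepaniants, and A. Townsend. A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics. arXiv:2609.04659, 2026.

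[5] A. Gamburd, M. Magee, and R. Ronan. An asymptotic formula for integer points on Markoff–Hurwitz varieties. *Ann. of Math.*, 190:751–809, 2019. Theorem numbers refer to arXiv:1603.06267.

[6] G.H. Golub. Some modified matrix eigenvalue problems. *SIAM Review*, 15:318–334, 1973.

[7] C.T. Ionescu Tulcea and G. Marinescu. Théorie ergodique pour des classes d'opérations non complètement continues. *Ann. of Math.*, 52:140–147, 1950.

[8] J. Korevaar. *Tauberian Theory*. Springer, Berlin, 2004.

[9] S.P. Lalley. Renewal theorems in symbolic dynamics, with applications to geodesic flows, noneuclidean tessellations and their fractal limits. *Acta Math.*, 163:1–55, 1989.

[10] G. McShane. Simple geodesics and a series constant over Teichmüller space. *Invent. Math.*, 132:607–632, 1998.

[11] L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky. Renormalised steepest descent converges to a two-point attractor. Manuscript.

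[12] L. Pronzato, H.P. Wynn, and A.A. Zhigljavsky. Asymptotic behaviour of a family of gradient algorithms in $\mathbb R^d$ and Hilbert spaces. *Math. Program.*, 107:409–438, 2006.

[13] T. Yu. The average and essential best rate of convergence of the exact line search gradient descent method. arXiv:2305.09140, 2023.

[14] D. Zagier. On the number of Markoff numbers below a given bound. *Math. Comp.*, 39:709–723, 1982.
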